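# A short convergence proof for the LP-Newton method with an escape procedure: a minimax error bound and a corrected acceptance test

Claude

*Autonomous unpublished manuscript*

**Abstract** Fischer, Herrich, Izmailov, Scheck and Solodov equipped the LP-Newton method for piecewise smooth equations on a polyhedron with a procedure for escaping nonstationary points. Their convergence proof rests on an error bound derived from the sensitivity theory of linear programs. We obtain this bound, under the same second-order condition and fewer other assumptions, from one application of the minimax theorem. Their convergence theorem itself needs a correction: we give a one-dimensional counterexample to it as printed. We prove its full conclusion, B-stationarity of every accumulation point satisfying the second-order condition, once a sufficient decrease term is added to one acceptance test. For the unmodified test, we determine exactly when the conclusion fails. Both results assume, as in the original, that the residual on the feasible set is the smallest residual of the selections. They also assume, as the original proof does tacitly, that the identification function vanishes continuously at zero.

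**Keywords** Constrained equation · Piecewise smooth equation · LP-Newton method · Error bound · B-stationarity

**Mathematics Subject Classification** 90C33 · 49M15 · 65K05

## 1 Introduction

Consider the problem

$$F(z)=0,\quad z\in\Omega, \tag{1.1}$$

where $\Omega\subset\mathbb R^n$ is a nonempty polyhedron and $F:\mathbb R^n\to\mathbb R^m$ is piecewise smooth. That is, $F$ is continuous, and we are given continuously differentiable *selections* $F^1,\dots,F^q:\mathbb R^n\to\mathbb R^m$ such that the active set

$$\mathcal A(z):=\{p\mid F^p(z)=F(z)\}$$

is never empty. We write $\|\cdot\|$ for the infinity norm and put $f:=\|F(\cdot)\|$ and $f_p:=\|F^p(\cdot)\|$. Following [9, 10], the convergence analysis assumes that

$$f(z)\le f_p(z)\quad\text{for all } p \text{ and all } z\in\Omega. \tag{1.2}$$

This holds for the min-reformulation of a complementarity system whose sign constraints are included in $\Omega$.

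Let $T_\Omega$ and $N_\Omega$ denote the tangent and normal cones, and $\partial$ the Clarke generalized gradient. The aim is to find $\bar z\in\Omega$ with

$$0\in\partial f_p(\bar z)+N_\Omega(\bar z)\quad\text{for all } p\in\mathcal A(\bar z). \tag{1.3}$$

Under (1.2), this is equivalent to *B-stationarity*, meaning that $f'(\bar z;\zeta)\ge0$ for all $\zeta\in T_\Omega(\bar z)$.

The LP-Newton method is due to Facchinei, Fischer and Herrich [7]. Its linesearch version [10] guarantees the inclusion in (1.3) for at least one active selection. To obtain it for all of them, Fischer, Herrich, Izmailov, Scheck and Solodov [9] added an escape procedure, which tries other nearly active selections when the predicted decrease is small.

Their main theorem [9, Theorem 4.1] assumes (1.2) and $\operatorname{int}\Omega\ne\emptyset$. It asserts (1.3) at a final iterate, and at every accumulation point where the active selections have locally Lipschitz derivatives, are twice differentiable, and satisfy the second-order condition (3.1) below. Most of the work goes into an error bound [9, Theorem 3.1]. This is derived from a criterion for constrained error bounds, boundedness of primal and dual solution sets, a Lipschitz continuity theorem for optimal values [11], Williams' formula for marginal values [15], and a computation of directional derivatives. The convergence proof then also draws on the theorems and proofs of [10].

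We replace this chain by a direct argument. Beyond elementary convex analysis and calculus, it uses only the minimax theorem, and no optimal value function is differentiated. The results are as follows.

- Theorem 3.1 is the error bound of [9], without the assumptions that $\Omega$ has interior points and that the derivative is locally Lipschitz.
- The convergence theorem cannot be proved literally as printed, because Example 4.1 contradicts it. An escape step may come from a selection that is inactive in the limit, and [9] accepts such a step however little it decreases $f$.
- Theorem 4.1 gives the full conclusion of [9, Theorem 4.1], again without those two assumptions, when the acceptance test asks for sufficient decrease. For the original test, it gives the same conclusion except in one precisely described situation, which cannot arise if the iterates converge.

Theorem 4.1 requires the function $\rho$ that defines "nearly active" to satisfy $\rho(t)\to\rho(0)=0$ as $t\to0+$. This is used without being stated in the proof of [9, Proposition 4.1], and it cannot be omitted (Example 4.2).

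The algorithm, the second-order condition, and the plan of identifying active selections through an error bound all come from [9]. The identification technique goes back to [8]. Our view of the subproblem follows convex composite optimization, where the decrease of a linearized model is a standard stationarity measure [2]. For models with quadratic error, [6] bounds the distance to stationary points by the square root of that decrease, under a slope error bound, whereas a linear bound is needed here. Nearly active pieces are also used to reach stationary points of difference-of-convex programs [13] and of quadratic programs with complementarity constraints [12]. Other globalizations for piecewise smooth equations appear in [1, 5]. We know of no earlier simplification or correction of the analysis in [9].

Section 2 collects two elementary facts about the subproblem. Section 3 proves the error bound. Section 4 contains the algorithm, the convergence theorem, and the examples.

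## 2 The LP-Newton subproblem and its descent properties

For $z\in\Omega$ with $f_p(z)>0$, the LP-Newton subproblem for the selection $F^p$ is to minimize $\gamma$ over $(\zeta,\gamma)$ subject to

$$\|F^p(z)+(F^p)'(z)\zeta\|\le\gamma f_p(z)^2,\quad \|\zeta\|\le\gamma f_p(z),\quad z+\zeta\in\Omega .$$

With the optimal $\gamma$, the predicted change of the residual is $\Delta_p(z):=\gamma f_p(z)^2-f_p(z)$. Eliminating $\gamma$ gives

$$f_p(z)+\Delta_p(z)=\min_{\zeta\in\Omega-z}\ \max\bigl\{\|F^p(z)+(F^p)'(z)\zeta\|,\ f_p(z)\|\zeta\|\bigr\}. \tag{2.1}$$

We call any minimizer a *$p$-direction* at $z$. If $f_p(z)=0$, we set $\Delta_p(z):=0$ and use the direction $0$, which agrees with (2.1). Comparison with $\zeta=0$ shows that $\Delta_p(z)\le0$ and that every $p$-direction has norm at most $1$.

The next two lemmas are essentially known from [10]. We include their proofs.

**Lemma 2.1** *The function $\Delta_p$ is continuous on $\Omega$. For $z\in\Omega$, each of the conditions $\Delta_p(z)=0$ and $0\in\partial f_p(z)+N_\Omega(z)$ is equivalent to*

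$$\|F^p(z)+(F^p)'(z)\zeta\|\ge f_p(z)\quad\text{for all }\zeta\in\Omega-z. \tag{2.2}$$

*Proof* For $z$ within distance $1$ of a given $\bar z\in\Omega$, the point $z+\zeta$ in (2.1) can be restricted to the fixed compact set $\{y\in\Omega\mid\|y-\bar z\|\le2\}$. The objective is jointly continuous, so $\Delta_p$ is continuous.

By (2.1), condition (2.2) implies $\Delta_p(z)=0$. If (2.2) fails at $\zeta$, then $f_p(z)>0$, and by convexity (2.2) fails at $t\zeta$ for all $t\in(0,1]$. For small $t$, both terms in (2.1) are then less than $f_p(z)$, so $\Delta_p(z)<0$.

Finally, (2.2) says that $0$ minimizes the convex function $\zeta\mapsto\|F^p(z)+(F^p)'(z)\zeta\|$ on $\Omega-z$. Its subdifferential at $0$ is $(F^p)'(z)^\top\partial\|\cdot\|(F^p(z))$, which equals $\partial f_p(z)$ by the chain rule [3, Theorem 2.3.10]. □

Thus (1.3) means that $\Delta_p(\bar z)=0$ for all $p\in\mathcal A(\bar z)$. Its equivalence to B-stationarity [9, Theorem 4.2] is also immediate. Under (1.2), we have $f=\min_{p\in\mathcal A(\bar z)}f_p$ on $\Omega$ near $\bar z$, so $f'(\bar z;\cdot)=\min_{p\in\mathcal A(\bar z)}f_p'(\bar z;\cdot)$ on $T_\Omega(\bar z)$. By convexity, (2.2) at $\bar z$ says that $f_p'(\bar z;\cdot)\ge0$ on this cone.

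Let $\zeta$ be a $p$-direction at $z$, and fix $\sigma,\theta\in(0,1)$. The *linesearch on a function $h$* returns $y=z+\alpha\zeta\in\Omega$, where $\alpha$ is the largest of $1,\theta,\theta^2,\dots$ satisfying

$$h(z+\alpha\zeta)\le h(z)+\sigma\alpha\Delta_p(z). \tag{2.3}$$

**Lemma 2.2** *Assume (1.2). For each bounded $B\subset\Omega$ and each $\varepsilon>0$ there is $c>0$ with the following property. Suppose that $z\in B$ and $\Delta_p(z)\le-\varepsilon$, and that either $h=f_p$, or $h=f$ and $p\in\mathcal A(z)$. Then the linesearch on $h$ along any $p$-direction terminates, and $h(y)\le h(z)-c$.*

*Proof* In both cases $h\le f_p$ on $\Omega$, with equality at $z$. By (2.1) and convexity of the norm, for $\alpha\in(0,1]$,

$$h(z+\alpha\zeta)\le\|F^p(z)+\alpha(F^p)'(z)\zeta\|+o(\alpha)\le h(z)+\alpha\Delta_p(z)+o(\alpha).$$

The remainder is uniform in $p$, $z\in B$ and $\|\zeta\|\le1$, since the derivatives are uniformly continuous on bounded sets. Choose $\bar\alpha\in(0,1]$ such that it is at most $(1-\sigma)\varepsilon\alpha$ for $\alpha\le\bar\alpha$. Then (2.3) holds for all such $\alpha$, and we can take $c:=\sigma\theta\bar\alpha\varepsilon$. □

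## 3 The error bound

This section concerns one selection, so we write $F,f,\Delta$ for $F^p,f_p,\Delta_p$. For $\bar z\in\Omega$ with $F(\bar z)\ne0$, define the critical cone and the multiplier set by

$$
\begin{aligned}
Z_0&:=\{\zeta\in T_\Omega(\bar z)\mid F_i(\bar z)\,F_i'(\bar z)\zeta\le0\ \text{ whenever } |F_i(\bar z)|=f(\bar z)\},\\
\Lambda&:=\{\lambda\in\mathbb R^m\mid \|\lambda\|_1\le1,\ \ \lambda^\top F(\bar z)=f(\bar z),\ \ \lambda^\top F'(\bar z)\zeta\ge0\ \text{ for all }\zeta\in T_\Omega(\bar z)\}.
\end{aligned}
$$

The second-order condition is:

$$\text{for all } d\in Z_0\setminus\{0\}\text{ and }\lambda\in\Lambda\text{ there is }\zeta\in Z_0\text{ with }\ \lambda^\top F''(\bar z)[d,\zeta]<0. \tag{3.1}$$

*Remark 3.1* This is condition (3.15) of [9]. There $\Omega=\{z\mid Cz\le b\}$, and the multipliers [9, (3.12)] are nonnegative vectors $w^{1+},w^{1-},w^3$ satisfying

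$$F'(\bar z)^\top(w^{1+}-w^{1-})+C^\top w^3=0,\qquad \textstyle\sum_i(w_i^{1+}+w_i^{1-})=1/f(\bar z)^2 .$$

They are supported, respectively, on the indices with $F_i(\bar z)=f(\bar z)$, those with $F_i(\bar z)=-f(\bar z)$, and the active constraints. The first two conditions defining $\Lambda$ say that $\|\lambda\|_1=1$ and that the positive and negative parts of $\lambda$ are supported on the first two of these index sets. By Farkas' lemma, the third is equivalent to the existence of $w^3$. Hence $f(\bar z)^2(w^{1+}-w^{1-})$ ranges over exactly $\Lambda$.

We use the minimax theorem in the following form [14, Corollary 37.6.2]. If $X$ and $Y$ are nonempty compact convex subsets of Euclidean spaces and $\psi(x,y)$ is affine in each variable, then $\min_X\max_Y\psi=\max_Y\min_X\psi$.

**Theorem 3.1** *Let $\bar z\in\Omega$ satisfy $F(\bar z)\ne0$ and $\Delta(\bar z)=0$. If $F$ is twice differentiable at $\bar z$ and (3.1) holds, then*

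$$\|z-\bar z\|=O(|\Delta(z)|)\quad\text{as } z\to\bar z \text{ in }\Omega .$$

*Proof* Otherwise there are points $z^k=\bar z+t_kd^k\in\Omega$ with $t_k\to0+$, $\|d^k\|=1$, $d^k\to d\in T_\Omega(\bar z)$, and $\Delta(z^k)=o(t_k)$. Put

$$Q:=\{\zeta\in\Omega-\bar z\mid\|\zeta\|\le1/2\}.$$

For $\zeta\in Q$, insert the feasible vector $\zeta-t_kd^k$ into (2.1) at $z^k$. The second term of the maximum is at most $(1/2+t_k)f(z^k)$. Since $f(\bar z)>0$, this is less than $f(z^k)+\Delta(z^k)$ for large $k$. So the first term is at least $f(z^k)+\Delta(z^k)$. As $F(z^k)-t_kF'(z^k)d^k=F(\bar z)+o(t_k)$, we obtain the middle inequality in

$$f(\bar z)\ \ge\ \min_{\zeta\in Q}\|F(\bar z)+F'(z^k)\zeta\|\ \ge\ f(z^k)+o(t_k)\ \ge\ f(\bar z)+o(t_k). \tag{3.2}$$

The first inequality holds because $0\in Q$. The last follows from (2.2) at $\bar z$ with $\zeta=z^k-\bar z$.

By (3.2), $|F_i(z^k)|\le|F_i(\bar z)|+o(t_k)$ whenever $|F_i(\bar z)|=f(\bar z)$. Hence $d\in Z_0\setminus\{0\}$.

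Since $\|u\|=\max_{\|\lambda\|_1\le1}\lambda^\top u$, the minimax theorem and (3.2) give $\lambda^k$ with $\|\lambda^k\|_1\le1$ and

$$(\lambda^k)^\top\bigl(F(\bar z)+F'(z^k)\zeta\bigr)\ge f(\bar z)+o(t_k)\quad\text{for all }\zeta\in Q. \tag{3.3}$$

Pass to a subsequence with $\lambda^k\to\lambda$. Then $\lambda^\top(F(\bar z)+F'(\bar z)\zeta)\ge f(\bar z)$ on $Q$. Taking $\zeta=0$ and using $\|\lambda\|_1\le1$, we get $\lambda^\top F(\bar z)=f(\bar z)$. Since $Q$ generates the cone $T_\Omega(\bar z)$, it follows that $\lambda\in\Lambda$.

Now take any $\zeta\in Z_0$. After multiplying it by a small positive number, we have $\zeta\in Q$ and $\|F(\bar z)+F'(\bar z)\zeta\|\le f(\bar z)$. Therefore

$$(\lambda^k)^\top\bigl(F(\bar z)+F'(\bar z)\zeta\bigr)\le f(\bar z).$$

Subtract this from (3.3), divide by $t_k$, and let $k\to\infty$. The result is $\lambda^\top F''(\bar z)[d,\zeta]\ge0$. As $\zeta\in Z_0$ was arbitrary, this contradicts (3.1). □

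## 4 Global convergence of the method with an escape procedure

We return to the piecewise smooth mapping $F$. The following is Algorithm 4.1 of [9] with one additional parameter $\eta$. The original method has $\eta=0$.

**Algorithm 4.1** The data are $z^0\in\Omega$, $\delta_0,\delta_1>0$, $\sigma,\theta\in(0,1)$, $\eta\ge0$, and a function $\rho:\mathbb R_+\to\mathbb R_+$, such as $\rho(t)=\sqrt t$, satisfying

$$t=o(\rho(t))\quad\text{and}\quad\rho(t)\to\rho(0)=0\qquad\text{as }t\to0+. \tag{4.1}$$

Iteration $k=0,1,\dots$ consists of these steps.

1. Stop if $F(z^k)=0$. Otherwise take $\pi_k\in\mathcal A(z^k)$, put $\Delta^k:=\Delta_{\pi_k}(z^k)$, and let
$$P_k:=\{p\ne\pi_k\mid\|F^p(z^k)-F(z^k)\|\le\rho(|\Delta^k|)\}.$$
2. If $\Delta^k<-\delta_0f(z^k)$ or $P_k=\emptyset$, go to step 4. Otherwise find $p_k\in P_k$ with
$$\Delta_{p_k}(z^k)\le\max\Bigl\{-\delta_1,\ \min_{p\in P_k}\Delta_p(z^k)\Bigr\}. \tag{4.2}$$
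If $\Delta_{p_k}(z^k)\ge\Delta^k$, go to step 4.
3. *(Escape step.)* Obtain $y^k$ by the linesearch on $f_{p_k}$ along a $p_k$-direction at $z^k$. If
$$f(y^k)<f(z^k)+\eta\Delta^k, \tag{4.3}$$
set $z^{k+1}:=y^k$ and end the iteration.
4. *(Regular step.)* Stop if $\Delta^k=0$. Otherwise obtain $z^{k+1}$ by the linesearch on $f$ along a $\pi_k$-direction at $z^k$.

*Remark 4.1* In [9], $P_k$ is scanned until an index with $\Delta_p(z^k)\le-\delta_1$ appears, and a minimizing index is taken if none does. Condition (4.2) describes the possible outcomes. Also, [9] does not test whether $\Delta^k=0$ after a rejected escape step. This makes no difference: the proof below shows that no escape step is rejected when $\Delta^k=0$.

**Theorem 4.1** *Assume (1.2) and (4.1). Then Algorithm 4.1 is well defined, and if it stops, its last iterate satisfies (1.3).*

*Suppose that it does not stop, and let a subsequence $\{z^k\}_{k\in K}$ converge to $\bar z$. If $F(\bar z)\ne0$, assume that each $F^p$ with $p\in\mathcal A(\bar z)$ and $\Delta_p(\bar z)=0$ is twice differentiable at $\bar z$ and satisfies (3.1). Then exactly one of the following holds.*

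(a) *The point $\bar z$ satisfies (1.3), and so is B-stationary.*

(b) *We have $\eta=0$, and there is $\beta>0$ such that, for all large $k\in K$, iteration $k$ accepts an escape step with*

$$p_k\notin\mathcal A(\bar z),\qquad\Delta^k\le-\beta,\qquad\|z^{k+1}-z^k\|\ge\beta .$$

*Proof* A linesearch is started only when the corresponding $\Delta_p(z^k)$ is negative, so it terminates by Lemma 2.2. At a stop in step 1, (1.3) is clear.

Suppose that $\Delta^k=0$, so that $P_k=\mathcal A(z^k)\setminus\{\pi_k\}$. By (4.2), step 3 is reached exactly when $z^k$ violates (1.3). In that case

$$f(y^k)\le f_{p_k}(y^k)<f_{p_k}(z^k)=f(z^k),$$

and the escape step is accepted. So a stop in step 4 also implies (1.3).

Now let the sequence be infinite. The values $f(z^k)$ decrease and are nonnegative, so

$$f(z^k)-f(z^{k+1})\to0. \tag{4.4}$$

By continuity, $\pi_k\in\mathcal A(\bar z)$ for large $k\in K$. Hence (a) implies $\Delta^k\to0$ along $K$, which excludes (b).

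Assume from now on that (a) fails. Then $F(\bar z)\ne0$, and $\Delta_r(\bar z)<0$ for some $r\in\mathcal A(\bar z)$. We claim that

$$\limsup_{k\in K}\Delta^k<0. \tag{4.5}$$

If not, consider a subsequence of $K$ on which $\Delta^k\to0$ and $\pi_k=\pi$ is constant. Then $\pi\in\mathcal A(\bar z)$ and $\Delta_\pi(\bar z)=0$, so $\pi\ne r$ and Theorem 3.1 applies to $F^\pi$. For $p\in\mathcal A(\bar z)$ it yields

$$\|F^p(z^k)-F(z^k)\|=\|F^p(z^k)-F^\pi(z^k)\|=O(\|z^k-\bar z\|)=O(|\Delta^k|).$$

For $p\notin\mathcal A(\bar z)$, the left-hand side has a positive limit. By (4.1), eventually $P_k=\mathcal A(\bar z)\setminus\{\pi\}$, which contains $r$. Also, eventually $\Delta^k\ge-\delta_0f(z^k)$.

Put $\varepsilon:=\min\{\delta_1,|\Delta_r(\bar z)|/2\}$. For large $k$ in the subsequence, step 2 selects $p_k\in\mathcal A(\bar z)$ with $\Delta_{p_k}(z^k)\le-\varepsilon<\Delta^k$. By (1.2) and Lemma 2.2, there is $c>0$ such that

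$$f(y^k)\le f_{p_k}(y^k)\le f_{p_k}(z^k)-c. \tag{4.6}$$

Since $p_k\in\mathcal A(\bar z)$, the right-hand side equals $f(z^k)-c+o(1)$. Since $\eta\Delta^k\to0$, the test (4.3) is eventually passed. This contradicts (4.4) and proves (4.5).

By (4.5) and Lemma 2.2, a regular step at a large $k\in K$ would decrease $f$ by a fixed amount. In view of (4.4), all large $k\in K$ therefore accept an escape step. Then (4.3), (4.4) and (4.5) force $\eta=0$.

These steps have $\Delta_{p_k}(z^k)<\Delta^k$, so (4.5) and Lemma 2.2 again give (4.6) for some $c>0$, now with $y^k=z^{k+1}$. If $p_k\in\mathcal A(\bar z)$ for infinitely many $k\in K$, this contradicts (4.4) as before. Finally, the functions $f_p$ are Lipschitz on bounded sets, so the second inequality in (4.6) bounds $\|z^{k+1}-z^k\|$ away from zero. Thus (b) holds. □

**Corollary 4.1** *Under the assumptions of Theorem 4.1, if $\eta>0$, then $\bar z$ satisfies (1.3) and is B-stationary. For $\eta=0$, the same is true in each of the following cases:*

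(i) *the whole sequence $\{z^k\}$ converges;*

(ii) *$\Delta^k\to0$ along a subsequence of $K$;*

(iii) *$P_k\subset\mathcal A(\bar z)$ for infinitely many $k\in K$.*

*Proof* Each condition excludes alternative (b). □

Choosing $\eta>0$ requires no extra subproblems or function values. It also preserves the quadratic rate of [9, Theorem 4.3]. That theorem is proved by showing that, under its assumptions, $\Delta^k<-\delta_0f(z^k)$ near the solution, and then (4.3) is never tested.

The proof of [9, Theorem 4.1] takes (iii) for granted. It invokes the identification result [9, Proposition 4.1] without verifying its hypothesis $\Delta_\pi(\bar z)=0$. The next example shows that this gap cannot be closed. Its mechanism is the classical oscillation of descent methods that demand only simple decrease [4, Sect. 6.3].

*Example 4.1* Let $\eta=0$, and let $\delta_0,\delta_1,\sigma,\theta,\rho$ be any admissible data. Put

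$$g(z):=7+13z-12z^2,\qquad \mu:=\min\{1,\delta_0\}/20,\qquad \Omega:=[-1/3-\mu,\ 1/3+\mu].$$

For a number $\kappa>0$ chosen below, let

$$F^1(z):=\kappa g(z),\quad F^2(z):=\kappa g(-z),\quad F(z):=\min\{F^1(z),F^2(z)\}=\kappa(7-13|z|-12z^2).$$

On $\Omega$ we have $F\ge\kappa(4/3-21\mu-12\mu^2)>0$, so (1.2) holds.

Problem (2.1) is easily solved for a scalar selection with value $a>0$ and slope $s\ne0$. Its unique solution moves downhill by $t=\min\{a/(a+|s|),\ell\}$, where $\ell$ is the distance to the boundary of $\Omega$ in that direction. Moreover, $\Delta_p=-|s|t$. We have

$$g(1/3)=10,\quad g'(1/3)=5,\quad g(-1/3)=4/3,\quad g'(-1/3)=21 .$$

At $z=1/3$, only $F^2$ is active. Its direction is cut off by the boundary, because $\mu<4/67$. The direction of $F^1$ is $-2/3$ and is not cut off. Consequently,

$$\Delta_1(1/3)=-\frac{10\kappa}{3}<\Delta_2(1/3)=-21\kappa\mu<0,\qquad \frac{\Delta_2(1/3)}{f(1/3)}=-\frac{63\mu}{4}>-\delta_0 .$$

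For $z$ near $1/3$, the full step for $F^1$ leads to $-\varphi(z)$, where

$$\varphi(z):=\frac{g(z)}{g(z)+g'(z)}-z,\qquad\varphi(1/3)=\frac13,\qquad\varphi'(1/3)=\frac{25+240}{225}-1=\frac8{45}.$$

The directions and the quotients $\Delta_p/\kappa$ do not depend on $\kappa$. So there is $\nu\in(0,1/3)$, independent of $\kappa$, such that on $I:=[1/3-\nu,1/3]$ this description of the step is valid and

$$\Delta_1<\Delta_2<0,\qquad\Delta_2>-\delta_0f,\qquad0<\varphi'<1/2 .$$

On $I$, the function $|\Delta_2|/\kappa$ lies between two positive constants. Since $t=o(\rho(t))$, we can fix $\kappa$ so small that

$$|F^1(z)-F(z)|=26\kappa z\le\rho(|\Delta_2(z)|)\quad\text{for all }z\in I .$$

Let $z^k\in I$ with $z^k<1/3$. Then $P_k=\{1\}$, and step 3 is reached. The linesearch takes $\alpha=1$, because $F^1$ is concave and positive on $\Omega$. Thus $y^k=-\varphi(z^k)$, and

$$0<1/3-|y^k|<(1/3-|z^k|)/2 .$$

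Since $f$ is strictly decreasing in $|z|$ on $\Omega$, the step is accepted. The situation for $-z^k\in I$ is symmetric.

Hence, for every $z^0\in I\setminus\{1/3\}$, the iterates alternate in sign and $|z^k|\to1/3$. The accumulation points $\pm1/3$ are interior to $\Omega$, and $f$ is smooth there with $|f'|=21\kappa\ne0$. They are not stationary for any active selection.

All hypotheses of [9, Theorem 4.1] hold. The selections are polynomials, $\Omega$ has interior points, and (3.1) holds for the active selection because $\Lambda=\emptyset$. At a nonstationary point one might instead read [9, (3.15)] as referring to the Lagrange multipliers of the subproblem. It holds under that reading too: these multipliers have $w^{1+}>0=w^{1-}$, and $(F^p)''=-24\kappa<0$, so one can take $\zeta=d$.

The last example explains the second requirement in (4.1).

*Example 4.2* As in [9, Example 1.2], let $\Omega:=[-1,1]$ and $F(z):=(1-z,\min\{1+z,1-z\})$, with $F^1(z):=(1-z,1+z)$ and $F^2(z):=(1-z,1-z)$. Add the selection $F^3(z):=(3+z,0)$. Then $f(z)=1-z$ on $\Omega$, and (1.2) holds. At $0$, condition (3.1) holds for $F^1$ because $Z_0=\{0\}$, and for $F^2$ because $\Lambda=\emptyset$.

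Take $\rho\equiv2$, which satisfies $t=o(\rho(t))$, and let $\delta_1=1$, $z^0=0$, $\pi_0=1$. Then $P_0=\{2,3\}$ and

$$\Delta_1(0)=0,\qquad\Delta_2(0)=-1/2,\qquad\Delta_3(0)=-3/4 .$$

Step 2 selects $p_0=3$. The trial point $-3/4$ increases $f$, so it is rejected for every $\eta\ge0$. The only $1$-direction at $0$ is zero. Thus, in either formulation of the algorithm, the method never leaves the nonstationary point $0$.
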